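\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper, total={6.2in, 8.5in}]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\av}{\bm a}
\newcommand{\ev}{\bm e}
\newcommand{\hv}{\bm h}
\newcommand{\uv}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\xv}{\bm x}
\newcommand{\yv}{\bm y}
\newcommand{\zv}{\bm z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\hC}{\hat{\mathcal C}}
\newcommand{\hM}{\hat{\mathcal M}}
\newcommand{\hW}{\hat{\mathcal W}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Consistent Learning of Binary Latent Variable Models:\\ A Quadratic Equation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

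\begin{abstract}
Linear models with dependent binary hidden units and Gaussian noise can be learned from the eigenpairs of a whitened moment tensor. Jaffe, Weiss, Carmi, Kluger and Nadler introduced this estimator and showed that it converges at the parametric rate. We give a short proof of their theorem, for the same estimator and with no further assumption on the model. In a suitable basis, the candidates examined by the algorithm are roots of one quadratic system, whose Jacobians at the relevant roots are the very matrices assumed to be invertible. The implicit function theorem locates these roots, and a compactness argument rejects all others. The proof uses no stability theory of tensor eigenpairs, no concentration inequality for distribution functions, and no sample splitting.
\end{abstract}

\section{Introduction}

This paper gives a short consistency proof for a spectral estimator in the model
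\begin{equation}\label{eq:model}
\xv=W^\top\hv+\sigma\bm\xi .
\end{equation}
The hidden vector $\hv\in\{0,1\}^d$ has an unknown law $P_{\hv}$, and its coordinates may be dependent. The noise $\bm\xi\sim\mathcal N(\bm 0,I_m)$ is independent of $\hv$, and $\sigma\ge0$. One observes $n$ independent copies of $\xv$ and seeks the matrix $W\in\R^{d\times m}$, of rank $d$, up to the order of its rows. Applications include overlapping clustering \cite{banerjee} and the separation of binary sources \cite{veen}.

When the hidden units are independent or mutually exclusive, $W$ can be found by orthogonal tensor decomposition \cite{anandkumar,hsu}. Without noise, the task is a matrix factorization with one binary factor, studied by Slawski et al.\ \cite{slawski} and by Kueng and Tropp \cite{kueng}. Behr and Munk \cite{behr} and, recently, Gu et al.\ \cite{gu} analyze other estimators for related noisy models, in regimes where the number of features grows with $n$.

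For fixed $m$ and any noise level, Jaffe et al.\ \cite{jaffe} proposed a two step method. Eigenpairs of a whitened tensor supply candidates for the columns of the pseudo-inverse $W^\dagger$, and a Kolmogorov--Smirnov score picks $d$ of them. Their main result \cite[Theorem 2]{jaffe} is that the output satisfies $\hat W=W+O_P(n^{-1/2})$. The only earlier proof we know of is theirs, which rests on seven lemmas. It identifies the relevant eigenpairs of a population whitened tensor, proves that they are Newton-stable, and bounds the perturbations of the eigenvectors and eigenvalues. The filter is then analyzed on an independent sample, using the Dvoretzky--Kiefer--Wolfowitz inequality and a truncation of the noise.

\paragraph{A quadratic equation approach}
Our proof is organized around the equation
\begin{equation}\label{eq:key}
\E\big[\hv\,(\av^\top\hv)(\av^\top\hv-1)\big]=\bm 0,\qquad \av\in\R^d .
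\end{equation}
The candidates depend on the whitening matrix only through its column space. In a basis of that space close to $W^\dagger$, they solve a small perturbation of \eqref{eq:key}. The coordinate vectors visibly solve \eqref{eq:key}, and the rank condition of \cite{jaffe} says exactly that they are simple roots. The origin is a simple root too. Hence each of these $d+1$ points has exactly one perturbed root nearby, and this gives the rate. The filter only has to make a discrete choice, for which weak convergence suffices.

Thus we never form a population whitening matrix, whitened tensor or candidate set, and the theorem needs no projected Jacobians. The argument covers all $\sigma\ge0$, with or without sample splitting. It also exposes one degenerate case, a single Gaussian, in which the threshold of order $n^{-1/2}$ suggested in \cite{jaffe} is too small; see Section~\ref{sec:noise}.

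Several ingredients are known. The use of $h_i^2=h_i$, the rescaling of eigenvectors by eigenvalues, and an appeal to the implicit function theorem all appear in \cite{jaffe}. Rescaled eigenvectors are idempotents of a commutative algebra; Krasnov and Tkachev \cite{krasnov} discuss this quadratic system, its zero root and its Jacobian. Isolating a consistent root and selecting it by a second criterion is classical \cite{foutz,clarke}. Our compactness step follows the minimum distance method of Wolfowitz \cite{wolfowitz}, and cancelling the Gaussian Fourier transform is the usual way to identify a location mixture \cite{teicher}. Our contribution is the reduction that lets these arguments apply directly.

\paragraph{Paper outline}
Section~\ref{sec:prelim} collects the assumptions and defines the candidates. Section~\ref{sec:noiseless} derives the quadratic system and applies it to noiseless data. Section~\ref{sec:noise} leads up to the consistency theorem. The appendices contain the proofs.

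\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Let $\ev_1,\dots,\ev_d$ be the coordinate vectors, and put $\ev_0=\bm 0$ and $[d]=\{1,\dots,d\}$. Norms are Euclidean for vectors and tensors, and spectral for matrices. The column space of $A$ is $\spn(A)$. For a symmetric tensor $\cT$ we write
\[
\cT(A,B,D)_{ijk}=\sum_{r,s,t}\cT_{rst}A_{ri}B_{sj}D_{tk},
\]
so that $\cT(I,\av,\av)$ is a vector and $\cT(I,I,\av)$ is a matrix. An \emph{eigenpair} of $\cT$ is a pair $(\uv,\lambda)$ with $\|\uv\|=1$ and $\cT(I,\uv,\uv)=\lambda\uv$. The distribution function of $\mathcal N(0,s^2)$ is $\Phi_s$, where $\Phi_0$ is the indicator of $[0,\infty)$. Weak convergence is written $\Rightarrow$.

\paragraph{Non-degeneracy conditions}
Put $p_i=\E[h_i]$, $C=\E[\hv\hv^\top]$ and $\cC=\E[\hv^{\otimes3}]$. Let $X=[\xv_1,\dots,\xv_n]$ hold the observations and $H=[\hv_1,\dots,\hv_n]$ their hidden vectors. The hypotheses of \cite{jaffe} are:
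\begin{itemize}
\item[(I)] $\av^\top H$ is a binary vector only for $\av\in\{\ev_0,\dots,\ev_d\}$.
\item[(II)] $J_i=2\cC(I,I,\ev_i)-C$ is invertible for every $i\in[d]$.
\item[(R)] $\av^\top\hv\in\{0,1\}$ almost surely only for $\av\in\{\ev_0,\dots,\ev_d\}$.
\end{itemize}
Conditions (I) and (R) are called \emph{rigidity} and \emph{expected rigidity} there.

Condition (R) makes $C$ positive definite: if $\av^\top\hv=0$ almost surely, then all multiples of $\av$ lie in a finite set, so $\av=\bm 0$. In particular $J_0=-C$ is invertible as well. In the same way, (I) gives $H$ rank $d$. When $d\ge2$, (R) also forces $p_i<1$, since otherwise $(\ev_i-\ev_j)^\top\hv=1-h_j$ would be binary for $j\ne i$.

\paragraph{The candidate set}
As in the analysis of \cite{jaffe}, we take $d$ as known; a consistent estimate would equal $d$ with probability tending to one. The noise level may be known or estimated. We only require $\hat\sigma^2=\sigma^2+O_P(n^{-1/2})$, with $\hat\sigma=0$ when $\sigma=0$. With $\bar\xv$ the sample mean and $\ev_k$ here ranging over the coordinate vectors of $\R^m$, set
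\begin{equation}\label{eq:moments}
\begin{split}
\hat M&=\frac1n\sum_{j=1}^n\xv_j\xv_j^\top-\hat\sigma^2I_m,\\
\hM&=\frac1n\sum_{j=1}^n\xv_j^{\otimes3}-\hat\sigma^2\sum_{k=1}^m
\big(\bar\xv\otimes\ev_k\otimes\ev_k+\ev_k\otimes\bar\xv\otimes\ev_k+\ev_k\otimes\ev_k\otimes\bar\xv\big).
\end{split}
\end{equation}
Let the diagonal matrix $\Lambda$ hold the $d$ largest eigenvalues of $\hat M$, and let the columns of $U$ be corresponding orthonormal eigenvectors. If these eigenvalues are positive, the whitening matrix $\hat K=U\Lambda^{-1/2}$ satisfies $\hat K^\top\hat M\hat K=I_d$. Put $\hW=\hM(\hat K,\hat K,\hat K)$. Given a threshold $\tau=\tau_n\in[0,\frac12]$, the candidates are
\begin{equation}\label{eq:candidates}
\hat V=\big\{\hat K\uv/\lambda:\ (\uv,\lambda)\text{ is an eigenpair of }\hW,\ \lambda\ge1-\tau\big\}.
\end{equation}
We write $q(\vv)=\vv^\top\hat M\vv$. For a candidate with eigenvalue $\lambda$, this equals $\lambda^{-2}$.

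\paragraph{Standard tools}
Besides the central limit theorem and Slutsky's lemma, we use these textbook facts.
\begin{itemize}
\item \emph{Weyl's inequality.} The $k$-th largest eigenvalues of symmetric matrices $A,A'$ differ by at most $\|A-A'\|$.
\item \emph{Implicit function theorem.} Let $f(\av,\theta)$ be $C^1$, with $f(\av_*,\theta_*)=\bm 0$ and $\nabla_{\av}f(\av_*,\theta_*)$ invertible. Then $\av_*$ has a neighborhood in which $f(\cdot,\theta)$ has exactly one zero for all $\theta$ near $\theta_*$, and this zero is a $C^1$ function of $\theta$.
\item \emph{Empirical laws.} Almost surely, the empirical laws of an i.i.d.\ sequence in $\R^m$ converge weakly to its common law \cite[Theorem 11.4.1]{dudley}.
\item \emph{P\'olya's theorem.} Distribution functions that converge weakly to a continuous one converge uniformly \cite[Lemma 2.11]{vaart}.
\item \emph{Fourier uniqueness.} A finite signed measure on $\R$ is determined by its Fourier transform.
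\end{itemize}

\section{Recovery in the noiseless case}\label{sec:noiseless}

We begin by removing the whitening and the unit norm constraint from \eqref{eq:candidates}. This step is algebraic and holds at every noise level.

\begin{lemma}\label{lem:roots}
Let the columns of $B\in\R^{m\times d}$ be any basis of $\spn(\hat K)$, and put $\hat C=B^\top\hat MB$ and $\hC=\hM(B,B,B)$. Then $\hat V$ consists of the vectors $B\av$ for which $\av$ is a nonzero root of
\begin{equation}\label{eq:system}
\hC(I,\av,\av)-\hat C\av=\bm 0
\end{equation}
and $q(B\av)=\av^\top\hat C\av\le(1-\tau)^{-2}$.
\end{lemma}

The basis is used only in the analysis, so it may depend on $W$. Suppose that $\sigma=0$ and $H$ has rank $d$. Then $\hat M=\frac1nW^\top HH^\top W$, so $\spn(\hat K)=\spn(W^\top)=\spn(W^\dagger)$ and we may take $B=W^\dagger$. Since $B^\top\xv_j=\hv_j$, system \eqref{eq:system} becomes the sample version of \eqref{eq:key},
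\begin{equation}\label{eq:noiseless}
\frac1n\sum_{j=1}^n\hv_j\,(\av^\top\hv_j)(\av^\top\hv_j-1)=\bm 0 .
\end{equation}
Each $\ev_i$ is a root, and $q(W^\dagger\ev_i)\le1$ because it is the sample frequency of $h_i=1$. So all columns of $W^\dagger$ are candidates. As $(W^\dagger\av)^\top X=\av^\top H$, we obtain the exact recovery guarantee of \cite[Theorem 1]{jaffe}, in its finite sample form.

\begin{theorem}
If $\sigma=0$ and (I) holds, then the candidates $\vv\in\hat V$ for which $\vv^\top X$ is binary are exactly the columns of $W^\dagger$.
\end{theorem}

\section{Consistency in the presence of noise}\label{sec:noise}

Now let $\sigma\ge0$. Expand the second and third tensor powers of \eqref{eq:model}. Terms of odd degree in $\bm\xi$ have mean zero, and the corrections in \eqref{eq:moments} estimate the means of the terms of degree two. What remains is $M=W^\top CW$ and $\cM=\cC(W,W,W)$. By the central limit theorem,
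\begin{equation}\label{eq:delta}
\delta:=\|\hat M-M\|+\|\hM-\cM\|+|\hat\sigma^2-\sigma^2|=O_P(n^{-1/2}).
\end{equation}

\paragraph{Locating the candidates}
The columns of $W^\dagger$ need no longer lie in $\spn(\hat K)$, so we project them onto it. From now on,
\[
B=\Pi W^\dagger,\qquad \Pi=UU^\top .
\]
With this choice, \eqref{eq:system} is a small perturbation of \eqref{eq:key}.

\begin{lemma}\label{lem:locate}
Assume (II) and (R). There are constants $c,\rho,\delta_0>0$, depending only on $W$ and $P_{\hv}$ and satisfying $c\delta_0<\frac12$, such that the following hold when $\delta\le\delta_0$.
\begin{itemize}
\item[(a)] $\hat K$ is defined, $B$ is a basis of $\spn(\hat K)$, and $\|B-W^\dagger\|+\|\hat C-C\|+\|\hC-\cC\|\le c\delta$.
\item[(b)] System \eqref{eq:system} has roots $\hat\av_0=\bm 0,\hat\av_1,\dots,\hat\av_d$ with $\|\hat\av_i-\ev_i\|\le c\delta$. Every other root is at distance at least $\rho$ from $\{\ev_0,\dots,\ev_d\}$.
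\item[(c)] If $\sigma=0$, then $B=W^\dagger$ and $\hat\av_i=\ev_i$ for all $i$.
\end{itemize}
\end{lemma}

The $d$ distinct nonzero vectors $\hat\vv_i=B\hat\av_i$, $i\in[d]$, are therefore within $O(\delta)$ of the columns of $W^\dagger$. It remains to see that the algorithm selects them.

\paragraph{Filtering}
Let $\xv_1',\dots,\xv_n'$ be either the original sample or an independent copy of it, and let $P_n$ be its empirical law. Denote by $\hat F_{\vv}$ the empirical distribution function of the numbers $\vv^\top\xv_j'$. The score of \cite{jaffe} is
\begin{equation}\label{eq:score}
\Delta_n(\vv)=\sup_{t\in\R}|\hat F_{\vv}(t)-G_{\vv}(t)|,\qquad
G_{\vv}(t)=(1-q(\vv))\,\Phi_{\hat\sigma\|\vv\|}(t)+q(\vv)\,\Phi_{\hat\sigma\|\vv\|}(t-1).
\end{equation}
We keep this formula when $q(\vv)>1$; capping the weight at $1$ would not affect the proof. The next lemma is deterministic, and it does not require $\hat V$ to be finite.

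\begin{lemma}\label{lem:filter}
Assume (II) and (R). Fix a realization of the data and a sequence of sample sizes along which $\delta\to0$ and $P_n$ converges weakly to the law of $\xv$. Along this sequence,
\begin{itemize}
\item[(a)] $\Delta_n(\hat\vv_i)\to0$ for each $i\in[d]$;
\item[(b)] for some $\eta>0$ and all large $n$, every $\vv\in\hat V\setminus\{\hat\vv_1,\dots,\hat\vv_d\}$ has $\Delta_n(\vv)\ge\eta$.
\end{itemize}
\end{lemma}

Algorithm~\ref{alg} restates the estimator. If one of its steps cannot be carried out, the output is arbitrary. The three lemmas give the main theorem.

\begin{algorithm}[t]
\caption{The estimator of Jaffe et al.\ \cite[Algorithm 2]{jaffe}}\label{alg}
\begin{algorithmic}[1]
\STATE form the corrected moments \eqref{eq:moments}, the matrix $\hat K$ and the tensor $\hW$
\STATE obtain the candidates \eqref{eq:candidates} from the eigenpairs of $\hW$
\STATE let the columns of $\bar V$ be the $d$ candidates of lowest score \eqref{eq:score}
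\STATE output $\hat W=\bar V^\dagger$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\sigma\ge0$, assume (II) and (R), and let $\tau_n\in[0,\frac12]$ be any sequence of thresholds. In the single Gaussian case, where $d=1$, $h_1\equiv1$ and $\sigma>0$, suppose that $\sqrt n\,\tau_n\to\infty$. Then, up to the order of its rows, the output of Algorithm~\ref{alg} satisfies
\[
\hat W=W+O_P(n^{-1/2}).
\]
\end{theorem}

We close with two comments on the scope of the theorem. Its proof uses neither.

\paragraph{The threshold}
A small fixed $\tau>0$ is covered in every case. The choice $\tau_n=O(n^{-1/2})$ suggested in \cite{jaffe} is covered except for a single Gaussian, where it can fail. Indeed, take $m=d=1$, $W=1$, $h_1\equiv1$ and $\hat\sigma=\sigma=1$, so that (I), (II) and (R) hold. The only nonnegative eigenvalue of $\hW$ is
\[
\lambda=\frac{|\hM|}{\hat M^{3/2}}=1+\frac1n\sum_{j=1}^n\Big(\tfrac32(\xi_j^2-1)+\xi_j^3-3\xi_j\Big)+O_P(n^{-1}).
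\]
Thus $\sqrt n(\lambda-1)\Rightarrow\mathcal N(0,\frac{21}2)$. Unless $\sqrt n\,\tau_n\to\infty$, the probability that $\hat V$ is empty does not tend to zero.

\paragraph{Other implementations}
For $\sigma>0$, one may use any whitening matrix with $\hat K=K+O_P(n^{-1/2})$ for a fixed basis $K$ of $\spn(W^\dagger)$. Let $\Pi$ project onto $\spn(\hat K)$ and add $\|\hat K-K\|$ to $\delta$. Then $(I-\Pi)K=(I-\Pi)(K-\hat K)$ gives $B=W^\dagger+O(\delta)$, and the rest of the proof is unchanged.

One may also use a solver that returns only the Newton-stable eigenpairs, namely those for which the symmetric matrix $S=2\hW(I,I,\uv)-\lambda I$, compressed to $\uv^\perp$, is invertible. To see this, write $B=\hat KY$. For the eigenpair giving $\hat\vv_i$ we have $\lambda^{-1}Y^\top SY=2\hC(I,I,\hat\av_i)-\hat C=J_i+O(\delta)$, so $S$ is invertible for small $\delta$. Since $S\uv=\lambda\uv$, the space $\uv^\perp$ is invariant under $S$, and the eigenpair is Newton-stable.

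\appendix

\section{Proof of Lemma \ref{lem:roots}}

Write $B=\hat KY$ with $Y$ invertible, and put $\yv=Y\av$. Then $\hat C=Y^\top Y$ and $\hC=\hW(Y,Y,Y)$, so
\[
B\av=\hat K\yv,\qquad \av^\top\hat C\av=\|\yv\|^2,\qquad
\hC(I,\av,\av)-\hat C\av=Y^\top\big(\hW(I,\yv,\yv)-\yv\big).
\]
A nonzero $\yv$ is uniquely of the form $\uv/\lambda$ with $\|\uv\|=1$ and $\lambda>0$. The last expression vanishes exactly when $\hW(I,\uv,\uv)=\lambda\uv$, and $\lambda\ge1-\tau$ means $\|\yv\|^2\le(1-\tau)^{-2}$. \qed

\section{Proof of Lemma \ref{lem:locate}}

Throughout, $\delta$ is small and implied constants depend only on $W$ and $P_{\hv}$.

(a) The matrix $M=W^\top CW$ is positive semidefinite of rank $d$. By Weyl's inequality, the $d$ largest eigenvalues of $\hat M$ are positive and the others have absolute value at most $\delta$. Hence $\hat K$ is defined, $\|(I-\Pi)\hat M\|\le\delta$, and $\|(I-\Pi)M\|\le2\delta$. Since $\spn(W^\dagger)=\spn(M)$,
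\[
W^\dagger-B=(I-\Pi)MM^\dagger W^\dagger=O(\delta).
\]
So $B$ has rank $d$ and is a basis of $\spn(\hat K)$. The pair $(\hat C,\hC)$ is a polynomial function of $(B,\hat M,\hM)$. Its value at $(W^\dagger,M,\cM)$ is $(C,\cC)$, because $WW^\dagger=I_d$. Therefore $(\hat C,\hC)=(C,\cC)+O(\delta)$.

(b) View the left side of \eqref{eq:system} as a polynomial $f(\av,\theta)$ in $\av$ and the symmetric coefficients $\theta=(\hat C,\hC)$. At $\theta_*=(C,\cC)$ it is the left side of \eqref{eq:key}, so
\[
f(\ev_i,\theta_*)=\bm 0,\qquad \nabla_{\av}f(\ev_i,\theta_*)=2\cC(I,I,\ev_i)-C=J_i,\qquad i=0,\dots,d .
\]
All the $J_i$ are invertible. By (a) and the implicit function theorem, \eqref{eq:system} has exactly one root $\hat\av_i$ in a fixed neighborhood of $\ev_i$, and $\hat\av_i=\ev_i+O(\delta)$. Choose $\rho$ so that each neighborhood contains the ball of radius $\rho$ about its $\ev_i$. As $\bm 0$ is always a root, $\hat\av_0=\bm 0$. Finally, decrease $\delta_0$ so that $c\delta_0<\frac12$.

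(c) If $\sigma=0$, then $H$ has rank $d$ because $\hat M$ has $d$ positive eigenvalues. By Section~\ref{sec:noiseless}, $B=W^\dagger$ and the system is \eqref{eq:noiseless}. It has $\ev_i$ as a root, so $\hat\av_i=\ev_i$ by uniqueness. \qed

\section{Proof of Lemma \ref{lem:filter}}

Consider any vectors $\vv_n=B\av_n$ with $\av_n\to\av$, possibly along a subsequence. By Lemma~\ref{lem:locate}(a),
\[
\vv_n\to\vv:=W^\dagger\av,\qquad q(\vv_n)\to r:=\av^\top C\av,\qquad \hat\sigma\|\vv_n\|\to s:=\sigma\|\vv\|.
\]
If $\zv_n$ has law $P_n$, Slutsky's lemma gives $\vv_n^\top\zv_n\Rightarrow\vv^\top\xv=\av^\top\hv+\sigma\vv^\top\bm\xi$. Hence, for every $t$ other than $0$, $1$ and the finitely many values of $\av^\top\hv$,
\begin{equation}\label{eq:limits}
\begin{split}
\hat F_{\vv_n}(t)&\to F(t):=\E\big[\Phi_s(t-\av^\top\hv)\big],\\
G_{\vv_n}(t)&\to G(t):=(1-r)\Phi_s(t)+r\,\Phi_s(t-1).
\end{split}
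\end{equation}

(a) Take $\av_n=\hat\av_i$. Then $\av=\ev_i$ and $r=p_i$, so $F=G$. If $\sigma>0$, then $s>0$. P\'olya's theorem, applied to $\hat F_{\vv_n}$ and to $\Phi_{\hat\sigma\|\vv_n\|}$, makes both limits in \eqref{eq:limits} uniform on $\R$, so the score tends to zero. If $\sigma=0$, then by Lemma~\ref{lem:locate}(c) both $\hat F_{\vv_n}$ and $G_{\vv_n}$ describe laws on $\{0,1\}$. The score is then their absolute difference at $t=\frac12$, which tends to zero by \eqref{eq:limits}.

(b) Otherwise, along a subsequence, there are candidates $\vv_n=B\av_n\notin\{\hat\vv_1,\dots,\hat\vv_d\}$ with $\Delta_n(\vv_n)\to0$. By Lemma~\ref{lem:roots}, $\av_n$ is a nonzero root of \eqref{eq:system} and $\av_n^\top\hat C\av_n\le4$. Since $\hat C$ tends to the positive definite matrix $C$, the $\av_n$ are bounded, and we may assume $\av_n\to\av$. Lemma~\ref{lem:locate}(b) gives $\av\notin\{\ev_0,\dots,\ev_d\}$.

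The scores tend to zero, so \eqref{eq:limits} gives $F=G$ outside a finite set, and hence everywhere by right continuity. Taking Fourier transforms of the corresponding measures,
\[
e^{-s^2\omega^2/2}\;\E\big[e^{\mathrm i\omega\av^\top\hv}\big]=e^{-s^2\omega^2/2}\,\big(1-r+re^{\mathrm i\omega}\big),\qquad\omega\in\R .
\]
Cancel the Gaussian factor. By Fourier uniqueness, the law of $\av^\top\hv$ is carried by $\{0,1\}$. This contradicts (R). \qed

\section{Proof of Theorem \ref{thm:main}}

First fix a realization and a sequence of sample sizes as in Lemma~\ref{lem:filter}. In the single Gaussian case, assume also that $\delta/\tau\to0$. By Lemma~\ref{lem:locate},
\[
\hat\vv_i=W^\dagger\ev_i+O(\delta),\qquad q(\hat\vv_i)=\hat\av_i^\top\hat C\hat\av_i=p_i+O(\delta),\qquad i\in[d].
\]
For large $n$ we have $q(\hat\vv_i)\le1+\tau\le(1-\tau)^{-2}$. This is clear if $p_i<1$. If $\sigma=0$, it holds because $q(\hat\vv_i)$ is a sample frequency. The only case left is the single Gaussian, where $\delta/\tau\to0$.

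By Lemma~\ref{lem:roots}, the distinct vectors $\hat\vv_1,\dots,\hat\vv_d$ are thus eventually candidates, and by Lemma~\ref{lem:filter} they are eventually the ones selected. The map $V\mapsto V^\dagger=(V^\top V)^{-1}V^\top$ is smooth near $W^\dagger$ and sends $W^\dagger$ to $W$. So for all large $n$ in the sequence,
\begin{equation}\label{eq:final}
\|\hat W-W\|\le c'\delta\quad\text{for some ordering of the rows of }\hat W,
\end{equation}
where $c'$ depends only on $W$ and $P_{\hv}$.

Now let the data be random, with each sample an initial segment of an infinite i.i.d.\ sequence. Almost surely, $P_n$ converges weakly to the law of $\xv$. By \eqref{eq:delta}, $\delta\to0$ in probability, as does $\delta/\tau$ in the single Gaussian case. Every subsequence therefore has a further subsequence along which these limits hold almost surely, and along it the probability of \eqref{eq:final} tends to one. Hence this probability tends to one along the full sequence. Combining \eqref{eq:final} with \eqref{eq:delta} gives $\hat W=W+O_P(n^{-1/2})$. \qed

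\end{document}
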